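# Weighting the Orbit: Sharp Oracle Inequalities for Non-Equilibrium Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NEO samplers of Thin et al. (2021) combine the points of a deterministic orbit with weights chosen by the user. We ask how much could be gained by an oracle who knows the target and uses the same orbit segment in the best possible way. For the normalizing constant, the gain is at most a universal factor. With flat weights, the second moment of NEO-IS is at most $2+\sqrt5\approx4.24$ times that of any nonnegative unbiased estimator based on the segment. This holds for every map, target, dimension and segment length. The constant is sharp, and we find the sharp constant for every moment of order $p>1$. Flat NEO-IS is also locally minimax, up to a universal factor, among all estimators. For sampling, the answer is different: every fixed weight sequence can lose an unbounded factor in the spectral gap of NEO-MCMC. We introduce interquartile weights, which need no additional evaluations and attain at least one tenth of the oracle gap. The main tool is a new sharp maximal inequality for intervals of a fixed length.

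## 1 Introduction

Let $\pi=\rho L/Z$ be a probability density on $\mathbb R^d$, where $\rho$ is a density that can be sampled, $L$ is nonnegative, and $Z$ is unknown. Non-equilibrium methods estimate $Z$ by drawing points from $\rho$, moving them along a deterministic dynamics, and averaging $L$ over the trajectories. They were introduced in continuous time by Rotskoff and Vanden-Eijnden (2019). Thin et al. (2021) gave an unbiased discrete version, NEO-IS, and built from it a Markov chain, NEO-MCMC. Related constructions include greedy importance sampling (Schuurmans, 1999), orbital MCMC (Neklyudov and Welling, 2022) and integrator snippets (Andrieu et al., 2024). The last work also discusses optimal weights for estimators of this kind.

NEO depends on a map $T$ and on a sequence $\varpi$ which weights $K+1$ successive iterates. Cao and Vanden-Eijnden (2022) study the choice of the dynamics. They also note that the estimator which uses the *whole* orbit never has larger variance than plain importance sampling (IS), by Jensen's inequality. This argument does not apply to a finite segment. Thin et al. use flat weights in their experiments and leave the influence of $\varpi$ open. Flat weights look wasteful: if only one iterate of $\rho$ is close to $\pi$, their $\chi^2$ bound loses a factor $K+1$.

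For *independent* draws from several proposals, the balance heuristic is nearly optimal among nonnegative weights (Veach and Guibas, 1995; Owen and Zhou, 2000). Signed weights can do better (Kondapaneni et al., 2019), and the heuristic can deteriorate when the draws are correlated (Grittmann et al., 2021). NEO applies it to $K+1$ draws which are all functions of the first one. To our knowledge, no optimality guarantee is known in this case.

We therefore fix the orbit segment and compare NEO with every other way of using it. We obtain three results.

**(i)** Flat NEO-IS is within a factor $2+\sqrt5$, in second moment, of every nonnegative unbiased estimator based on the segment. We determine the sharp factor for every moment of order $p>1$. It remains sharp when the oracle may only tune $\varpi$.

**(ii)** For every sample size, flat NEO-IS is within a universal factor of the local minimax risk over all procedures, including biased and signed ones. No moment condition is needed.

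**(iii)** No choice of $\varpi$ gives a similar guarantee for NEO-MCMC. We construct explicit weights, independent of $L$, which do.

## 2 NEO-IS with flat weights

Throughout, $\rho>0$, $0<Z<\infty$, and $T$ is a $C^1$-diffeomorphism of $\mathbb R^d$. The *window* $\mathcal K$ is a set of $K+1$ consecutive integers containing $0$. The *segment* of $x$ is $(T^kx)_{k\in\mathcal K}$. The pushforward of $\rho$ by $T^k$ has density $\rho_k(x)=\rho(T^{-k}x)\mathbf J_{T^{-k}}(x)$, where $\mathbf J$ is the absolute Jacobian determinant. We write $\rho(f)=\int f\rho$, and $\|\cdot\|_p$ for the norm of $L^p(\rho)$. All sets and functions are Borel. When $L$ is replaced by another function below, $T$ is held fixed.

A *reweighting* is a family of functions $\beta_k\ge0$, $k\in\mathcal K$, with $\sum_k\beta_k\equiv1$. It may depend on $\rho$, $T$ and $L$ in any way. It defines

$$
\widehat Z^\beta_x=\sum_{k\in\mathcal K}w^\beta_k(x)L(T^kx),\qquad w_k^\beta(x)=\beta_k(T^kx)\frac{\rho(T^kx)}{\rho_k(T^kx)},\qquad W^\beta(x)=\frac{\widehat Z_x^\beta}{Z}.
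$$

For $g\ge0$, the changes of variables $y=T^kx$ give

$$
\rho(gW^\beta)=\pi(A^\beta g),\qquad\text{where}\quad A^\beta g(y)=\sum_{k\in\mathcal K}\beta_k(y)\,g(T^{-k}y).\tag{1}
$$

Taking $g\equiv1$ shows that $\widehat Z^\beta_X$ is unbiased when $X\sim\rho$.

NEO-IS with a nonzero sequence $\varpi\ge0$ supported in $\mathcal K$ is the case $\beta_k=\varpi_k\rho_k/\sum_j\varpi_j\rho_j$. We then use the superscript $\varpi$, or "flat" when $\varpi=\mathbf 1_{\mathcal K}$. The guarantees of Thin et al. (2021) are expressed through

$$
E^\beta=\|W^\beta\|_2^2,\qquad M^\beta=\|W^\beta\|_\infty ,
$$

except that we use an essential supremum. In particular, the average of $N$ independent copies of $\widehat Z^\beta_X$ has relative variance $(E^\beta-1)/N$.

Our competitors form a class that contains all reweightings. For a set $B$, let

$$
\mathsf H(B)=\{x:\ T^kx\in B\text{ for some }k\in\mathcal K\}.
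$$

Call a function $F\ge0$ *admissible* if

$$
\rho(F\mathbf 1_{\mathsf H(B)})\ge\pi(B)\quad\text{for every }B.\tag{2}
$$

This is a form of Hall's marriage condition. The target mass of $B$ must be accounted for by the segments that visit $B$.

**Lemma 1.** *(a) For every reweighting $\beta$, the function $W^\beta$ is admissible.*

*(b) Let $\Phi\ge0$ be measurable, let $\xi$ be a random seed independent of $X\sim\rho$, and set $\Phi_{L'}=\Phi(X,(L'(T^kX))_{k\in\mathcal K},\xi)$. Assume that $\mathbb E[\Phi_{L'}]=\rho(L')$ for every $L'$ of the form $L\mathbf 1_B$. Then $F(x)=\mathbb E[\Phi_L\mid X=x]/Z$ is admissible, and $\|F\|_p^p\le\mathbb E[(\Phi_L/Z)^p]$ for $p\geq1$.*

Thus nonlinear and randomized estimators are covered, provided that they are nonnegative and unbiased. For $p\in(1,\infty)$ and $q=p/(p-1)$, define

$$
C_q=\max_{0\le\theta\le1}\ \frac{q+1-q\theta}{2\theta^q-q\theta+q-1},\qquad \Gamma_p=C_q^{\,p-1}.\tag{3}
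$$

**Theorem 2.** *For every admissible $F$ and every $p\in(1,\infty)$,*

$$
\|W^{\rm flat}\|_p^p\le\Gamma_p\|F\|_p^p .
$$

*In particular, $\Gamma_2=2+\sqrt5$ and*

$$
E^{\rm flat}\le(2+\sqrt5)\inf_\beta E^\beta .
$$

*For each $p$, no smaller constant is valid for all $K$, $\rho$ and $L$. This remains true if $d=1$, $T(x)=x+1$, $\mathcal K=[0:K]$, and $F$ is restricted to the functions $W^\varpi$ with $\varpi_0>0$.*

Lemma 1 is proved in Appendix A.1 and Theorem 2 in Appendix A.4. The theorem shows that tuning $\varpi$, shortening the window or thinning the orbit cannot divide the second moment by more than $4.24$.

Lemma 3 of Thin et al. (2021) states that $E^\varpi\le1+D_{\chi^2}(\pi\|\rho^\varpi)$, where $\rho^\varpi=\sum_k\varpi_k\rho_k/\sum_k\varpi_k$. Together with Theorem 2, it gives

$$
E^{\rm flat}\le(2+\sqrt5)\Big\{1+\inf_\varpi D_{\chi^2}(\pi\|\rho^\varpi)\Big\}.
$$

That lemma alone gives this bound with $K+1$ in place of $2+\sqrt5$. The user therefore need not know at which times the dynamics brings $\rho$ close to $\pi$.

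**Remark 1.** In terms of relative variances $V=E-1$, Theorem 2 reads $V^{\rm flat}\le(2+\sqrt5)V^\beta+1+\sqrt5$. Some additive term is necessary: in the first example of Section 5, plain IS has zero variance and flat NEO-IS does not.

We next drop nonnegativity and unbiasedness. Let $X^1,\dots,X^N$ be i.i.d. from $\rho$, and let $L'$ be an unknown function with $0\le L'\le L$. A *procedure* $\widetilde Z$ is any measurable real function of the $X^i$, the values $L'(T^kX^i)$ for $k\in\mathcal K$, and an independent seed. It may be designed with full knowledge of $\rho$, $T$ and the envelope $L$. Its local risk is

$$
\mathcal R_N(\widetilde Z)=\sup_{0\le L'\le L}\mathbb E\big|\widetilde Z-\rho(L')\big|.
$$

Let $\widehat Z_N^{\rm flat}$ be the procedure that averages the $N$ flat NEO-IS estimates of $\rho(L')$.

**Theorem 3.** *For every $N\ge1$,*

$$
\mathcal R_N(\widehat Z^{\rm flat}_N)\le160\,\inf_{\widetilde Z}\mathcal R_N(\widetilde Z).
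$$

The proof is in Appendix A.5. We have not optimized the constant. The class of functions $L'$ carries no smoothness assumption, so the theorem does not rule out gains from smoothness.

## 3 NEO-MCMC with interquartile weights

The construction of NEO-MCMC applies to any reweighting $\beta$ and any $N\ge2$. Given the current point $y$, set $X^1=y$ and draw $X^2,\dots,X^N$ independently from $\rho$. Move to $X^i$ with probability proportional to $\widehat Z^\beta_{X^i}$. This defines a kernel $P^\beta$ on $\{W^\beta>0\}$. The output kernel $Q^\beta$ sends $y$ to $T^ky$ with probability proportional to $w_k^\beta(y)L(T^ky)$.

Write $\tilde\pi^\beta=\rho W^\beta$. Let $\operatorname{Gap}(P^\beta)$ be the infimum of $\langle f,(I-P^\beta)f\rangle/\operatorname{Var}(f)$ over nonconstant $f\in L^2(\tilde\pi^\beta)$. The next lemma collects standard properties of iterated sampling-importance resampling; see Andrieu et al. (2018) and Thin et al. (2021, Theorems 4 and 5).

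**Lemma 4.** *The kernel $P^\beta$ is $\tilde\pi^\beta$-reversible, $\tilde\pi^\beta Q^\beta=\pi$, and*

$$
\epsilon^\beta:=\frac{N-1}{2M^\beta+N-2}\le\operatorname{Gap}(P^\beta)\le\frac{N-1}{M^\beta+N-1}.
$$

*For $\tilde\pi^\beta$-almost every $y$ and all $n$, $\sup_B|(P^\beta)^nQ^\beta(y,B)-\pi(B)|\le(1-\epsilon^\beta)^n$.*

The spectral gap is thus governed by $p=\infty$, which Theorem 2 excludes. At this endpoint, no fixed sequence of weights is competitive.

**Proposition 5.** *For every window there are $\rho$, $L$ and $T$ on $\mathbb R$ such that some reweighting has $M^\beta=1$, while $M^{\rm flat}\ge K+1$ and $M^\varpi\ge\sqrt{K+1}$ for every $\varpi$.*

Flat weights share the mass of a point $y$ among its ancestors $T^{-k}y$ in proportion to $\rho_k(y)$. We propose to use only the central half of this distribution. Set

$$
s_k(y)=\frac{\sum_{j\in\mathcal K,\,j\le k}\rho_j(y)}{\sum_{j\in\mathcal K}\rho_j(y)},\qquad
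\beta^{\rm iq}_k(y)=2\operatorname{Leb}\big([s_{k-1}(y),s_k(y)]\cap[\tfrac14,\tfrac34]\big).\tag{4}
$$

These *interquartile weights* do not involve $L$. Algorithm 1 computes them from the same evaluations as the flat weights.

> **Algorithm 1: interquartile weights at $x$**
>
> 1. Compute $a_n=\rho(T^nx)\mathbf J_{T^n}(x)$ for $|n|\le K$, and their partial sums.
> 2. For $k\in\mathcal K$, set $\Sigma_k=\sum_{n\in k-\mathcal K}a_n$ and $\Sigma_k^+=\sum_{n\in k-\mathcal K,\,n>0}a_n$.
> 3. Return $w^{\rm iq}_k(x)=\dfrac{2a_k}{a_0}\operatorname{Leb}\Big(\Big[\dfrac{\Sigma_k^+}{\Sigma_k},\dfrac{\Sigma_k^++a_0}{\Sigma_k}\Big]\cap\Big[\dfrac14,\dfrac34\Big]\Big)$.

Their performance is determined by how often the segments visit the sets that carry the target. Define

$$
\operatorname{hit}(B)=\rho(\mathsf H(B)),\qquad \Delta(t)=\sup_B\{\pi(B)-t\operatorname{hit}(B)\},\qquad M_*=\sup_{\operatorname{hit}(B)>0}\frac{\pi(B)}{\operatorname{hit}(B)},
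$$

and set $\kappa=2+4\log2<4.78$.

**Theorem 6.** *For every admissible $F$ and every $t\ge0$,*

$$
\rho\big((W^{\rm iq}-\kappa t)^+\big)\le\Delta(t)\le\rho\big((F-t)^+\big).
$$

*Consequently $M^{\rm iq}\le\kappa M_*\le\kappa\|F\|_\infty$, and $\|W^{\rm iq}\|_p^p\le\kappa^{p-1}\|F\|_p^p$ for every $p\in(1,\infty)$.*

**Corollary 7.** *For every $N\ge2$,*

$$
\operatorname{Gap}(P^{\rm iq})\ge\epsilon^{\rm iq}\ge\frac{N-1}{2\kappa M_*+N-2}\ge\frac1{10}\sup_\beta\operatorname{Gap}(P^\beta).
$$

The results of this section are proved in Appendix A.6. They show that some reweighting has a positive spectral gap if and only if $M_*<\infty$.

For bounded $L$, the choice $F=L/Z$ gives $M^{\rm iq}\le4.78\,\|L\|_\infty/Z$. The corresponding bound of Thin et al. for flat weights is $(K+1)\|L\|_\infty/Z$, and Section 5 shows that it can be attained.

## 4 A maximal inequality for windows of fixed length

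By (1), flat NEO-IS is the adjoint of a moving average along the orbit. Theorems 2 and 3 both follow from the next inequality for such averages.

**Theorem 8.** *Let $a_n>0$ and $g_n\ge0$ for $n\in\mathbb Z$. Let $\mathcal I$ be a finite family of integer intervals of the same cardinality, with union $D$. Set*

$$
u_I=\frac{\sum_{n\in I}a_ng_n}{\sum_{n\in I}a_n},\qquad m_n=\max\{u_I:\ n\in I\in\mathcal I\}.
$$

*Then, for every $q\in(1,\infty)$,*

$$
\sum_{n\in D}a_nm_n^q\le C_q\sum_{n\in D}a_ng_n^q .
$$

The proof is in Appendix A.2. The constant is optimal, since a smaller one would contradict the sharpness in Theorem 2.

For arbitrary families of intervals, the sharp constant is due to Grafakos and Montgomery-Smith (1997) for Lebesgue measure and to Grafakos and Kinnunen (1998) for general measures. For $q=2$ it equals $3+2\sqrt2\approx5.83$. For one-sided averages it is Hardy's constant $4$. Our constant lies strictly between these two.

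Like those authors, we cover each level set with overlap at most two and integrate over levels. The new step is the choice of the cover. Away from certain local maxima, every overlap in our cover involves the interval that realizes $m_n$.

**Remark 2.** On a single orbit, flat weighting is the Average Rate rule for processor speed scaling, with proposal mass playing the role of time. Yao et al. (1995) bounded the competitive ratio of that rule by $2^{p-1}p^p$, which is $8$ for $p=2$; see also Bansal et al. (2011). Our windows are never nested, which corresponds to "agreeable deadlines". Running a job in the middle of its window is a known device in that setting (Chen et al., 2016), and (4) is in the same spirit.

## 5 Examples

**Conformal Hamiltonian transform.** Let $\rho=\pi=\mathrm N(0,I_{2d})$ and $\mathcal K=[0:K]$. Take the integrator used by Thin et al. (2021),

$$
T(x,v)=(x+hv',v'),\qquad v'=e^{-h\gamma}v-hx .
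$$

On each coordinate pair it is linear, with trace $1-h^2+e^{-h\gamma}$ and determinant $e^{-h\gamma}$. If $0<h\le1-e^{-h\gamma/2}$, for instance if $h=0.1$ and $\gamma=2.5$, it has an eigenvalue $\alpha\in(0,1)$. With $a_n$ as in Algorithm 1,

$$
W^{\rm flat}=\sum_{k=0}^K\frac{a_k}{a_{k-K}+\dots+a_k}.
$$

At an eigenvector $z$ for $\alpha$, we have $a_n\propto\exp(-nh\gamma d-\alpha^{2n}|z|^2/2)$. Hence $a_{n-1}/a_n\to0$ as $|z|\to\infty$, and every term of the sum tends to $1$. Since $W^{\rm flat}$ is continuous, $M^{\rm flat}=K+1$. For $N=2$, the gap of flat NEO-MCMC is therefore at most $1/(K+2)$. With interquartile weights it is at least $1/(2\kappa)>0.1$, for every $K$.

**Lattice models.** Let $d=1$, $T(x)=x+1$, $\rho(x)\propto a_{\lfloor x\rfloor}$ and $\pi(x)\propto b_{\lfloor x\rfloor}$. Then

$$
W^\varpi(x)=\frac{\sum_na_n}{\sum_nb_n}\,F^\varpi_{\lfloor x\rfloor},\qquad F_n^\varpi=\sum_k\frac{\varpi_k\,b_{n+k}}{\sum_i\varpi_i\,a_{n+k-i}}.\tag{5}
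$$

Suppose that $a$ and $b$ have finite support and that every denominator attached to a nonzero $b_j$ is positive. Replacing each zero $a_n$ by $\varepsilon2^{-|n|}$ makes $\rho$ positive. As $\varepsilon\to0$, the moments of $W^\varpi$ converge to those computed from (5), with the terms having $b_{n+k}=0$ omitted. We may therefore use such $a$ in lower bounds.

These models show that the indices in the window must be consecutive. Let $\mathcal S=\{0\}\cup[r:2r-1]$ and $a=b=\varpi=\mathbf 1_{\mathcal S}$. Then $F_0^\varpi=1+r/2$, and $F_n^\varpi=1/2$ on the rest of $\mathcal S$. Thus $E^\varpi=1+r/4$, while plain IS has second moment $1$. In particular, Theorem 2 does not extend to arbitrary families of maps in place of the successive powers of $T$.

## 6 Conclusion

Once the map and the window are fixed, the best nonnegative unbiased use of a segment improves the second moment of flat NEO-IS by at most $2+\sqrt5$, and this factor is sharp. For NEO-MCMC the weights matter more, but one explicit rule recovers the best spectral gap up to a constant. We do not know the smallest constant in Theorem 6 that weights independent of $L$ can achieve. We have also not treated dependent proposals in NEO-MCMC.

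## A Proofs

### A.1 Additional notation and proof of Lemma 1

For $u\ge0$, set $u^*(x)=\max_{k\in\mathcal K}u(T^kx)$. Then $\{u^*>\lambda\}=\mathsf H(\{u>\lambda\})$. Applying (2) to $\{u>\lambda\}$ and integrating over $\lambda>0$ gives, for admissible $F$,

$$
\pi(u)\le\rho(Fu^*).\tag{6}
$$

*Proof of Lemma 1.* For (a), take $g=\mathbf 1_{\mathsf H(B)}$ in (1) and note that $A^\beta g=1$ on $B$.

For (b), let $L'=L\mathbf 1_{B^c}$. We have $\Phi_L=\Phi_{L'}$ on the event $\{X\notin\mathsf H(B)\}$. Since $\Phi\ge0$,

$$
\mathbb E[\Phi_L\mathbf 1\{X\notin\mathsf H(B)\}]\le\mathbb E[\Phi_{L'}]=Z\pi(B^c).
$$

Subtracting from $\mathbb E[\Phi_L]=Z$ gives (2). The moment bound is Jensen's inequality. ∎

**Lemma 9.** *The denominator in (3) is positive, $C_q\ge1$, and the maximum is attained at some $\theta_q\in(0,1-1/q)$. Moreover, $C_2=2+\sqrt5$.*

*Proof.* By convexity the denominator is at least $\theta^q$, and it equals $q-1$ at $\theta=0$. The ratio equals $1$ at $\theta=1$. Its derivative has the sign of

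$$
\psi(\theta)=1+(q-1)\theta^q-(q+1)\theta^{q-1}.
$$

This function decreases on $[0,1]$, and $\psi(0)=1$. With $t=1/q$, we have $\psi(1-t)=1-(1-t)^{q-1}(3-t)$. This is negative, because $\log3>1$ and

$$
(q-1)\log(1-t)=-1+\sum_{j\ge1}\frac{t^j}{j(j+1)}\ge-1+\frac t2,\qquad \log(3-t)\ge\log3-\frac t2 .
$$

For $q=2$ the root of $\psi$ is $(3-\sqrt5)/2$, where the ratio equals $\sqrt5/(5-2\sqrt5)=2+\sqrt5$. ∎

### A.2 Proof of Theorem 8

Write $I<J$ when $J$ is a strict right translate of $I$. We use one geometric fact:

$$
I<J<I'\ \text{ and }\ I\cap I'\ne\emptyset\quad\Longrightarrow\quad I\cap I'\subset J\subset I\cup I'.\tag{7}
$$

Rank the intervals of $\mathcal I$ by the values $u_I$, breaking ties in a fixed way. The *owner* $o(n)$ of $n\in D$ is the highest-ranked interval containing $n$, so that $m_n=u_{o(n)}$. A *peak* is an interval that outranks every other interval it meets. Peaks are pairwise disjoint and own all their points. Let $D_{\rm pk}$ be their union.

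**Step 1: a cover of each level set.** Fix $\lambda>0$, and start from the empty family. Among the points of $\{m>\lambda\}$ not yet covered, take the leftmost one whose owner has the lowest rank, and select that owner. Repeat until $\{m>\lambda\}$ is covered. Call the resulting family $\mathcal C_\lambda$, and let $n_I$ be the point that caused $I$ to be selected.

Each $I\in\mathcal C_\lambda$ has $u_I>\lambda$, and hence lies in $\{m>\lambda\}$. The ranks increase during the construction. Thus $n_I$ belongs to no other member of $\mathcal C_\lambda$: the earlier ones left it uncovered, and the later ones outrank its owner. By (7), no point lies in three members.

*Claim: if $n\notin D_{\rm pk}$ lies in two members $I<I'$ of $\mathcal C_\lambda$, then one of them is $o(n)$.*

Suppose not. Then $O=o(n)$ outranks both. We have $n_I<n<n_{I'}$, and any interval outranking both $I$ and $I'$ avoids $n_I$ and $n_{I'}$. Hence $O\subset(n_I,n_{I'})$.

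Since $O$ is not a peak, some $J$ meets $O$ and outranks it. Then $J\subset(n_I,n_{I'})$ as well, so $I<J<I'$. By (7), $n\in J$. This contradicts $O=o(n)$ and proves the claim.

**Step 2: points outside the peaks.** Define

$$
S_\lambda(n)=\sum_{I\in\mathcal C_\lambda:\ n\in I}(g_n-u_I).
$$

By the definition of $u_I$, we have $\sum_{n\in D}a_nS_\lambda(n)=0$. The function $\lambda\mapsto S_\lambda(n)$ is piecewise constant and vanishes for $\lambda\ge m_n$. Set $\nu(d\lambda)=q(q-1)\lambda^{q-2}d\lambda$ and

$$
e_n=\int_0^{m_n}(g_n-m_n)\,\nu(d\lambda)=qm_n^{q-1}(g_n-m_n),\qquad
\ell_n=\int_0^{m_n}(g_n-\lambda)\,\nu(d\lambda)=m_n^q+e_n .
$$

For $n\notin D_{\rm pk}$ and $\lambda<m_n$, the claim gives $S_\lambda(n)\le(g_n-\lambda)+(g_n-m_n)^+$. Therefore

$$
\int_0^\infty S_\lambda(n)\,\nu(d\lambda)\le\ell_n+e_n^+ .\tag{8}
$$

**Step 3: points in a peak.** Fix a peak $O$. Let $\mathcal N^+$ be the family of intervals $I>O$ which meet $O$ and own at least one point.

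If $I<I'$ belong to $\mathcal N^+$, then $I\subset O\cup I'$ by (7). Every point owned by $I$ lies outside $O$, and therefore lies in $I'$. It follows that $u_I\ge u_{I'}$, and that $I$ and $I'$ cannot both belong to $\mathcal C_\lambda$.

Thus $u_I$ is nonincreasing from left to right on $\{O\}\cup\mathcal N^+$. For $n\in O$, the members of this family that contain $n$ form an initial segment of it.

For $\lambda<u_O$, let $R_\lambda^+$ be the unique member of $\mathcal N^+\cap\mathcal C_\lambda$ if there is one, and let $R_\lambda^+=O$ otherwise. Define $R^-_\lambda$ in the same way on the left. In all cases $u_{R^\pm_\lambda}>\lambda$. Since $\sum_{n\in O}a_n(g_n-u_O)=0$, terms involving $O$ itself can be added or removed freely, and

$$
\sum_{n\in O}a_nS_\lambda(n)=\sum_{n\in O}a_n\sum_\pm\mathbf 1\{n\in R^\pm_\lambda\}\,(g_n-u_{R^\pm_\lambda}).
$$

Fix $n\in O$, so that $m_n=u_O$. We show that

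$$
\int_0^{m_n}\mathbf 1\{n\in R^+_\lambda\}\,(g_n-u_{R^+_\lambda})\,\nu(d\lambda)\le\ell_n^+ .
$$

Let $s$ be the least value of $u_I$ among the members of $\{O\}\cup\mathcal N^+$ containing $n$. If $g_n\le s$, the integrand is nonpositive. If $g_n>s$, every member not containing $n$ has $u_I\le s<g_n$. Removing the indicator then can only increase the integral, and the result is at most $\ell_n$ because $u_{R_\lambda^+}>\lambda$.

The same bound holds on the left. Hence

$$
\sum_{n\in O}a_n\int_0^\infty S_\lambda(n)\,\nu(d\lambda)\le2\sum_{n\in O}a_n\ell_n^+ .\tag{9}
$$

Summing (8) and (9) gives the first relation below. The second holds because $m_n=u_O$ on each peak $O$.

$$
\sum_{D\setminus D_{\rm pk}}a_n(\ell_n+e_n^+)+2\sum_{D_{\rm pk}}a_n\ell_n^+\ge0,\qquad\sum_{D_{\rm pk}}a_ne_n=0.\tag{10}
$$

**Step 4: two pointwise inequalities.** Let $\eta=(C_q-1)/2\ge0$ and $G_n=C_qg_n^q-m_n^q$. Convexity gives $g_n^q\ge\ell_n$. Hence $G_n\ge C_q\ell_n-m_n^q=2\eta\ell_n+e_n$, and also $G_n\ge g_n^q-m_n^q\ge e_n$. Together,

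$$
G_n\ge2\eta\ell_n^++e_n .\tag{11}
$$

We also have

$$
G_n\ge\eta(\ell_n+e_n^+).\tag{12}
$$

If $g_n\ge m_n$, this follows from (11), since $\ell_n\ge e_n\ge0$. If $g_n=\theta m_n$ with $\theta<1$, it reduces to $C_q(2\theta^q-q\theta+q-1)\ge q+1-q\theta$, which holds by (3).

Use (11) on $D_{\rm pk}$ and (12) elsewhere. Then (10) gives $\sum_Da_nG_n\ge0$, as required. ∎

### A.3 Maximal inequalities along orbits

We first prove a counterpart of Theorem 8 for the interquartile weights. In the setting of that theorem, represent the integers $n$ by consecutive cells of lengths $a_n$ on the real line, and regard $g$ as a step function. Each $I\in\mathcal I$ becomes a real interval $\bar I$, and both endpoints of $\bar I$ increase with $I$. Let $\frac12\bar I$ be its central half, and let $v_I$ be the average of $g$ over $\frac12\bar I$.

**Lemma 10.** $\displaystyle\sum_{n\in D}a_n\max_{I\ni n}v_I\le\kappa\sum_{n\in D}a_ng_n.$

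*Proof.* Let $\Lambda(z,y)=\max\{2/|\bar I|:\ z\in\frac12\bar I,\ y\in\bar I\}$, with $\max\emptyset=0$. Then $\max_{\bar I\ni y}v_I\le\int g(z)\Lambda(z,y)\,dz$. It suffices to show that $\int\Lambda(z,y)\,dy\le\kappa$ for each $z$ lying in some $\frac12\bar I$.

Translate so that $z=0$. The relevant intervals are those of the form $[-s,t]$ with $s,t\ge(s+t)/4$. The integral is scale invariant, so we may assume that a shortest one, $[-s_0,t_0]$, has length $1$. The points $y$ in this interval contribute $2$.

Let $[-s_1,t_1]$ be the rightmost relevant interval. Then $s_1\le s_0$ and $1\le s_1+t_1\le4s_1$. A relevant interval containing $y\in(t_0,t_1]$ has length at least $\max(1,s_1+y)$. Therefore

$$
\int_{t_0}^\infty\Lambda(0,y)\,dy\le\int_{s_1+t_0}^{4s_1}\frac{2\,dv}{\max(1,v)}=2(s_0-s_1)+2\log(4s_1)\le2\log(4s_0).
$$

The last step uses that $\log s-s$ increases on $(0,1]$. By symmetry, the points $y<-s_0$ contribute at most $2\log(4t_0)$. The total is at most $2+2\log(16s_0t_0)\le\kappa$. ∎

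We pass from $\mathbb Z$ to $\mathbb R^d$ by the transference argument of Calderón (1968). It applies although $T$ does not preserve $\rho$, because the masses $a_n$ above are arbitrary.

**Lemma 11.** *For bounded $g\ge0$ and $q\in(1,\infty)$,*

$$
\|(A^{\rm flat}g)^*\|_q^q\le C_q\|g\|_q^q,\qquad\|(A^{\rm iq}g)^*\|_1\le\kappa\|g\|_1 .
$$

*Proof.* Fix $x$, and set $a_n=\rho_{-n}(x)$, $g_n=g(T^nx)$ and $I_j=j-\mathcal K$. The chain rule gives $\rho_k(T^jx)\mathbf J_{T^j}(x)=a_{j-k}$. Hence $A^{\rm flat}g(T^jx)=u_{I_j}$ and $A^{\rm iq}g(T^jx)=v_{I_j}$. Also, $n\in I_j$ if and only if $j\in n+\mathcal K$.

Apply Theorem 8 to the intervals $I_j$ that meet $[1:R]$. This gives

$$
\sum_{n=1}^R\rho_{-n}(x)\,\big\{(A^{\rm flat}g)^*(T^nx)\big\}^q\le C_q\sum_{n=1-K}^{R+K}\rho_{-n}(x)\,g(T^nx)^q .
$$

Integrate in $x$, using $\int f(T^nx)\rho_{-n}(x)\,dx=\rho(f)$. We obtain $R\|(A^{\rm flat}g)^*\|_q^q\le(R+2K)C_q\|g\|_q^q$. Now let $R\to\infty$. The second inequality follows from Lemma 10 in the same way. ∎

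### A.4 Proof of Theorem 2

**Upper bound.** For bounded $g\ge0$, (1), (6), Hölder's inequality and Lemma 11 give

$$
\rho(gW^{\rm flat})=\pi(A^{\rm flat}g)\le\rho\big(F\,(A^{\rm flat}g)^*\big)\le C_q^{1/q}\|F\|_p\|g\|_q .
$$

By duality, $\|W^{\rm flat}\|_p\le C_q^{1/q}\|F\|_p$. This is the claim, since $p/q=p-1$.

**Sharpness.** We use the lattice model (5). Fix an integer $r\ge1$ and $\delta>0$. Set $H=r+1$, $\mathcal K=[0:2H]$ and $\varpi=\mathbf 1_{\{0,H,2H\}}$. Define *sites* $n_0=0$ and $n_{\pm i}=\pm(H+i)$ for $1\le i\le r$. Let $a_0=1$, let $a=\delta$ at the other sites, and let $a=0$ elsewhere.

For $|c|\le r$, consider the interval $H+c-\mathcal K=[c-H:c+H]$. It has two properties.

- It contains exactly the sites $n_{c'}$ with $c'$ between $0$ and $c$, inclusive.
- Among its three points $c-H$, $c$ and $c+H$, exactly one is a site, namely $n_c$.

Let $\theta=\theta_q$, $g_0=1$ and $g_{n_{\pm i}}=\theta(1+i\delta)^{\theta-1}$. Let $u_c$ be the $a$-weighted average of $g$ over $[c-H:c+H]$. Define $b_{H+c}=a_{n_c}u_c^{q-1}$ for $|c|\le r$, and $b=0$ elsewhere. Put

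$$
U=\sum_ca_{n_c}u_c^q,\qquad V=\sum_ca_{n_c}g_{n_c}^q .
$$

The relevant denominators in (5) are positive, both for $\varpi$ and for flat weights. The second property gives $F^\varpi_{n_c}=u_c^{q-1}$, so that $\sum_na_n(F^\varpi_n)^p=U$. For flat weights,

$$
\sum_na_ng_nF_n^{\rm flat}=\sum_cb_{H+c}\,u_c=U .
$$

Hölder's inequality then gives $\sum_na_n(F_n^{\rm flat})^p\ge U^p/V^{p-1}$. Hence

$$
\|W^{\rm flat}\|_p^p\big/\|W^\varpi\|_p^p\ge(U/V)^{p-1}.
$$

Fix $R>1$, take $\delta=(R-1)/r$, and let $r\to\infty$. By convergence of Riemann sums, $u_c-(1+|c|\delta)^{\theta-1}\to0$ uniformly in $c$, and

$$
\frac UV\longrightarrow\frac{1+2\int_1^Rs^{q(\theta-1)}ds}{1+2\theta^q\int_1^Rs^{q(\theta-1)}ds}.
$$

By Lemma 9, $\theta<1-1/q$. So the integral tends to $1/(q-1-q\theta)$ as $R\to\infty$, and the ratio tends to $C_q$. ∎

### A.5 Proof of Theorem 3

By scaling, assume $Z=1$. Write $W=W^{\rm flat}$.

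**Step 1: the risk of NEO-IS.** Set $g_t=\min(1,W/t)$ for $t>0$, and $g_0=\mathbf 1\{W>0\}$. The function $t\mapsto\rho(g_t^2)$ is continuous on $[0,\infty)$ and decreases to $0$. Take the least $t$ with $\rho(g_t^2)\le1/N$; equality holds unless $t=0$. Let $g=g_t$ and $u=A^{\rm flat}g$, so that $0\le u\le1$. Since $\min(W,t)=tg$, (1) and Lemma 11 give

$$
\pi(u)=\rho(gW)=t/N+\rho\big((W-t)^+\big),\qquad\|u^*\|_2^2\le\Gamma_2/N.\tag{13}
$$

For $0\le L'\le L$, the corresponding one-orbit estimator $W'$ satisfies $0\le W'\le W$. Split it as $\min(W',t)+(W'-t)^+$. Bound the error of the first part by its standard deviation, and that of the second by twice its mean. This gives

$$
\mathcal R_N(\widehat Z_N^{\rm flat})\le N^{-1/2}\,t\|g\|_2+2\rho\big((W-t)^+\big)\le2\pi(u).
$$

It remains to show that every procedure has risk at least $\pi(u)/80$.

**Step 2: cutting the orbits into blocks.** We use a standard marker construction (Kechris et al., 1999). Call distinct points $y$ and $y'$ *neighbours* if $y'=T^jy$ for some $|j|\le K$. Enumerate the open balls with rational centres and radii. Colour $y$ by the first ball that contains $y$ and none of its neighbours. This colouring is Borel, and neighbours receive different colours.

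Go through the colours in order, and add to a set $\mathsf S$ each point with no neighbour already in $\mathsf S$. The resulting set is Borel and contains no two neighbours. Every point is in $\mathsf S$ or has a neighbour there.

Applying the last property to $T^{-K}y$, we see that there is a least $j\in[0:2K]$ with $T^{-j}y\in\mathsf S$. Set $\sigma(y)=T^{-j}y$. Then $\sigma(Ty)=\sigma(y)$ unless $Ty\in\mathsf S$, in which case $\sigma(Ty)=Ty$. A segment contains at most one distinct point of $\mathsf S$. Hence $\sigma$ takes at most two values on each segment.

The fibres of $\sigma$ are finite, so the image of $\pi$ under $\sigma$ has no atoms. Given $\varepsilon>0$, partition $\mathbb R^d$ into finitely many sets $D_i$ with $\pi(\sigma^{-1}D_i)\le\varepsilon$. For integers $l\ge0$, let

$$
B_{i,l}=\{y:\ \sigma(y)\in D_i,\ 2^{-l-1}<u(y)\le2^{-l}\}.
$$

The sets $B_{i,l}$ met by the segment of $x$ involve at most two indices $i$, and all satisfy $2^{-l}<2u^*(x)$. Summing geometric series,

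$$
\sum_{(i,l):\ x\in\mathsf H(B_{i,l})}4^{-l}\le\frac{32}3\,u^*(x)^2.\tag{14}
$$

**Step 3: two priors.** We use a random integrand, in the manner of Bakhvalov (1959). Let $L'=L\sum_{i,l}\zeta_{i,l}\mathbf 1_{B_{i,l}}$, where the $\zeta_{i,l}$ are independent Bernoulli variables. Their means are $(1\pm2^{-l}/20)/2$ under $\mathbb P_\pm$, and $1/2$ under $\mathbb P_0$.

Under $\mathbb P_\pm$, the integral $\rho(L')=\sum\zeta_{i,l}\pi(B_{i,l})$ has variance at most $\varepsilon/4$. Its means $z_\pm$ satisfy $z_+-z_-\ge\pi(u)/20$.

Given $X^1,\dots,X^N$, the observations depend only on those $\zeta_{i,l}$ whose sets are met by a segment. The Kullback–Leibler divergence of $\mathrm{Ber}((1+s)/2)$ from $\mathrm{Ber}(1/2)$ is at most $s^2$. By (13) and (14), the divergence of the law of the data under $\mathbb P_\pm$ from its law under $\mathbb P_0$ is at most

$$
\frac N{400}\cdot\frac{32}3\|u^*\|_2^2\le\frac{2\Gamma_2}{75}<\frac18 .
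$$

By Pinsker's inequality and the triangle inequality, the laws of the data under $\mathbb P_+$ and $\mathbb P_-$ are within total variation distance $1/2$. So every procedure satisfies

$$
\mathbb E_+|\widetilde Z-z_+|+\mathbb E_-|\widetilde Z-z_-|\ge\frac{z_+-z_-}2\ge\frac{\pi(u)}{40}.
$$

The left side is at most $2\mathcal R_N(\widetilde Z)+\sqrt\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

### A.6 Proofs for NEO-MCMC

*Proof of Lemma 4.* We omit the superscript $\beta$. Unbiasedness, applied to $L\mathbf 1_B$ with $\beta$ unchanged, gives $\tilde\pi Q(B)=\pi(B)$.

Let $\Sigma_j$ be a sum of $j$ independent copies of $W(X)$, so that $\mathbb E[\Sigma_j]=j$. Then

$$
P(y,dx)=\mathbb E\Big[\frac{N-1}{W(y)+W(x)+\Sigma_{N-2}}\Big]\tilde\pi(dx)+\mathbb E\Big[\frac{W(y)}{W(y)+\Sigma_{N-1}}\Big]\delta_y(dx).
$$

The first coefficient is symmetric in $x$ and $y$, which proves reversibility. The set $\{0<W\le M\}$ is absorbing and has full $\tilde\pi$-measure. On it, Jensen's inequality gives $P(y,\cdot)\ge\epsilon^\beta\tilde\pi$. This minorization yields both the lower bound on the gap and the convergence bound.

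For the upper bound, let $0<m<M$. By Jensen's inequality, the holding probability is at least $m/(m+N-1)$ on $\{W>m\}$. Testing with $f=\mathbf 1_B$, where $B\subset\{W>m\}$ and $0<\tilde\pi(B)<1$, gives

$$
\operatorname{Gap}(P)\le\frac{N-1}{(m+N-1)(1-\tilde\pi(B))}.
$$

Let $\tilde\pi(B)\to0$, which is possible because $\tilde\pi$ has no atoms. Then let $m\to M$. ∎

*Proof of Proposition 5.* Let $T(x)=x+1$. Choose a countable $\ell^1$-dense set of positive probability sequences $a$ on $\mathbb Z$. Partition $[0,1)$ into nondegenerate intervals, one for each pair $(a,k)$ with $k\in\mathcal K$. For $s$ in the interval of $(a,k)$ and $n\in\mathbb Z$, set

$$
\rho(s+n)=a_n,\qquad\pi(s+n)=a_{n-k},\qquad\beta_k(s+n)=1,
$$

and let $L=\pi/\rho$. Then $W^\beta\equiv1$, while

$$
W^\varpi(s)=\sum_{j\in\mathcal K}\frac{\varpi_j\,a_{j-k}}{\sum_{i\in\mathcal K}\varpi_i\,a_{j-i}} .
$$

This expression is continuous, scale invariant, and involves finitely many coordinates of $a$. By density, it is at most $M^\varpi$ for every positive sequence $a$ and every $k\in\mathcal K$.

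Letting one coordinate $a_{j-k}$ tend to infinity gives $M^\varpi\ge\max_{\mathcal K}\varpi/\min_{\mathcal K}\varpi$. In particular, $M^\varpi=\infty$ if some weight vanishes.

Otherwise, take $k=\min\mathcal K$ and $a_n=R^n$, and let $R\to\infty$. This gives $M^\varpi\ge\sum_j\varpi_j/\varpi_k$, which equals $K+1$ for flat weights. Multiplying the two bounds gives $(M^\varpi)^2\ge\sum_j\varpi_j/\min_{\mathcal K}\varpi\ge K+1$. ∎

*Proof of Theorem 6.* By (2),

$$
\pi(B)-t\operatorname{hit}(B)\le\rho\big((F-t)\mathbf 1_{\mathsf H(B)}\big)\le\rho\big((F-t)^+\big),
$$

which is the second inequality. For the first, let $g=\mathbf 1\{W^{\rm iq}>\kappa t\}$ and $u=A^{\rm iq}g\in[0,1]$. By (1), the definition of $\Delta$ and Lemma 11,

$$
\rho(gW^{\rm iq})=\int_0^1\pi(u>\lambda)\,d\lambda\le\Delta(t)+t\int_0^1\rho(u^*>\lambda)\,d\lambda\le\Delta(t)+\kappa t\rho(g).
$$

Subtracting $\kappa t\rho(g)$ gives the first inequality.

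Sets with $\operatorname{hit}(B)=0$ are Lebesgue null. Hence $\Delta(M_*)=0$ when $M_*$ is finite, and so $M^{\rm iq}\le\kappa M_*$. Condition (2) gives $M_*\le\|F\|_\infty$. The moment bound follows from the identity $w^p=p(p-1)\int_0^\infty(w-s)^+s^{p-2}ds$ and the substitution $s=\kappa t$. ∎

*Proof of Corollary 7.* The first two inequalities follow from Lemma 4 and Theorem 6. For any $\beta$, Lemma 1 and Theorem 6 give $M^\beta\ge M_*$. Lemma 4 then yields

$$
\operatorname{Gap}(P^\beta)\le\frac{N-1}{M_*+N-1}\le2\kappa\,\frac{N-1}{2\kappa M_*+N-2}.
$$

Since $2\kappa<10$, the last inequality follows. ∎
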